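# Evaluation of sequential plans from the records of many planners

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl and Robins gave a graphical criterion under which a sequential plan can be evaluated by observing a planner who may consult hidden variables. We determine how far this result extends to data from many planners, each with its own strategy and a limited number of recorded cases. For $n$ actions separated by binary covariates, the criterion (with positive distributions) guarantees identification from $2^n-1$ cases per planner. We construct a diagram meeting the criterion in which, with one case fewer, any two success probabilities in $(0,1)$ can yield the same data, however many planners are observed. We find the exact worst-case threshold for all finite covariate domains and for any bound on the number of strategies. When each planned action has probability in a fixed interval $[\delta,1-\delta]$ and $n\ge2$, the number of cases per planner needed for a small error $\varepsilon$, in the worst case over finite domains, is of order $((1-\delta)/\delta)^{n/2}\ln(1/\varepsilon)$.

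## 1 INTRODUCTION

This paper asks how many cases must be recorded for each planner before the records of many planners determine the effect of a plan. All planners face the same environment and obey the same causal diagram, but each has its own unknown strategy. We know which records belong to the same planner, and we may observe as many planners as we like.

The difficulty already arises in the AIDS example of [Pearl & Robins 1995]. Treatment $X_1$ is chosen in light of an unrecorded history $U_1$. A symptom $Z$ reflects $U_1$ and a hidden immune status $U_2$, and guides a second treatment $X_2$. Survival $Y$ depends on $U_2$ and the treatments. Pearl and Robins show that the effect of a plan is given by the G-formula

$$P(y|\hat x_1,\hat x_2)=\sum_z P(y|z,x_1,x_2)P(z|x_1). \tag{1}$$

Let $U_1,U_2$ be independent fair bits, $Z=U_1\oplus U_2$ and $Y=U_2$, so that the treatments do nothing. Suppose that physicians belong to two equally common schools, $h=0,1$. School $h$ gives the first treatment with probability 0.9 if $U_1=h$ and 0.1 otherwise. It gives the second with probability 0.9 if $Z\ne h$ and 0.1 otherwise.

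Within either school, (1) correctly assigns survival probability 0.5 to the plan "treat twice". On the pooled records it gives $0.9^2+0.1^2=0.82$. No other formula can repair this. The pooled distribution is exactly that of a randomized trial in which survival has probability 0.82 when $X_1=X_2$ and 0.18 otherwise.

One remedy is to evaluate (1) for each physician separately, which presumes an unlimited number of patients per physician. We call the number of cases per planner the *caseload*. In this diagram, if $Z$ has $d\ge2$ values, the caseload needed turns out to be exactly $d+1$.

Identification from a single distribution is now well understood. Complete methods are known for unconditional plans [Huang & Valtorta 2006, Shpitser & Pearl 2006], and the Pearl–Robins criterion has been refined in [Dawid & Didelez 2010, Jung et al. 2024]. These results can be applied to the pooled distribution or to the distribution of one planner, that is, to caseload one or infinity. The identification theory of hierarchical causal models [Weinstein & Blei 2024] likewise lets the group size tend to infinity.

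At finite caseloads the strategies are incidental parameters [Neyman & Scott 1948]. The closest sharp result known to us concerns mixtures: groups of size $2m-1$ determine an arbitrary mixture of $m$ distributions, and groups of size $2m-2$ need not [Rabani et al. 2014, Vandermeulen & Scott 2019]. That upper bound is unavailable when the number of strategies is unrestricted. The lower bound does not carry over either, because all our components share one value of the G-formula, and this value is all we want.

We show that, under the Pearl–Robins criterion, one case for each covariate history suffices (Theorem 1). In an $n$-stage version of the AIDS example, the loss of a single case can leave the effect arbitrarily uncertain (Theorem 2). Identification also fails for planners arbitrarily close to tossing fair coins (Theorem 3). We then determine, up to constant factors, the worst-case caseload for approximate evaluation when action probabilities are bounded away from 0 and 1 (Theorem 4). This caseload remains exponential with binary covariates (Theorem 5).

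## 2 IDENTIFICATION FROM CASELOADS

**Notation:**
A control problem is a DAG $G$ with controls $X_1,\dots,X_n$, observed covariates, hidden variables and an outcome $Y$. Each $X_k$ is an ancestor of $X_{k+1}$, and $X_n$ is an ancestor of $Y$. All domains are finite, and those of the hidden variables are otherwise unrestricted. We fix a plan $\hat x=(\hat x_1,\dots,\hat x_n)$ and a goal $y$, and write $\psi=P(y|\hat x)$.

Disjoint sets of covariates $Z_1,\dots,Z_n$ are **admissible** if, for each $k$, the set $Z_k$ contains no descendant of $X_k$ and

$$(Y\perp\!\!\!\perp X_k\mid X_1,\dots,X_{k-1},Z_1,\dots,Z_k)$$

holds as a $d$-separation after deleting the arrows out of $X_k$ and into $X_{k+1},\dots,X_n$. This is the Pearl–Robins criterion.

We split a model into the part that planners share and the part they choose.

- An **environment** specifies the distribution of every non-control variable given its parents. It determines $\psi$.
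- A **strategy** $\pi$ does the same for the controls. Together with the environment it determines a distribution $P_\pi$ of the observed variables.
- A **population** is one environment together with a finitely supported distribution over strategies. We write $E$ for the average over strategies. As is usual in identification theory, every $P_\pi$ is required to be strictly positive.

A planner draws one strategy and applies it to $r\ge1$ independent cases. Their records have distribution

$$P^{(r)}=E\,[P_\pi^{\otimes r}].$$

Knowing $P^{(r)}$ is equivalent to knowing $E\,F(P_\pi)$ for all polynomials $F$ of degree at most $r$.

**Definition 1** *Given $G$ and the domains of the observed variables, caseload $r$ **identifies** the plan if any two populations with the same $P^{(r)}$ have the same $\psi$.*

We use one result of [Pearl & Robins 1995]. For an admissible sequence, the proof of their Theorem 1 shows that $P(z_1|\hat x)=P_\pi(z_1)$ and

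$$P(y|z_1,\hat x)=\sum_{z_2,\dots,z_n}P_\pi(y|z_1,\dots,z_n,x)\prod_{k=2}^nP_\pi(z_k|z_1,\dots,z_{k-1},x_1,\dots,x_{k-1}). \tag{2}$$

This is the G-formula of [Robins 1986] within a stratum of $Z_1$. The distribution of $Z_1$ is common to all planners, so conditioning all $r$ cases on $Z_1=z_1$ does not reweight the strategies. Upper bounds can therefore be proved within one stratum and then averaged. We do this throughout and suppress $z_1$. Our lower bounds have $Z_1=\emptyset$.

Put $Z_{n+1}=Y$, and let $d_k$ be the number of values of $Z_k$, with $d_{n+1}\ge2$. A **history** at stage $k$, $1\le k\le n$, is a string $\nu=(z_2,\dots,z_k)$. The only history at stage 1 is $\emptyset$. Define

$$p_{\nu,s}=P_\pi(x_1,\dots,x_k,\ \nu,\ Z_{k+1}=s),\qquad w_\nu=\sum_sp_{\nu,s},\qquad c_\nu(s)=p_{\nu,s}/w_\nu .$$

Any family $c=(c_\nu)$ of distributions generates a distribution $q$ of $(Z_2,\dots,Z_{n+1})$, one symbol at a time. Write $g(c)=q(Y=y)$. Eq. (2) says that every strategy of the population satisfies

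$$\psi=g(c)=\sum_{z_2,\dots,z_n}\ \prod_{k=1}^n\frac{p_{\nu_k,z_{k+1}}}{w_{\nu_k}},\qquad \nu_k=(z_2,\dots,z_k),\quad z_{n+1}=y. \tag{3}$$

A history at stage $k$ is **branching** if $d_{k+1}\ge2$. The number of branching histories is

$$T=\sum_{1\le k\le n:\ d_{k+1}\ge2}d_2d_3\cdots d_k , \tag{4}$$

where the empty product is 1. If $d_2=\dots=d_n=2$, then $T=2^n-1$.

## 3 SUFFICIENT CASELOADS

**Theorem 1** *Suppose that the control problem has an admissible sequence, with $T$ given by (4). Let $D$ be the product of $w_\nu$ over the branching histories. Then $D$ and $D\,g(c)$ are polynomials of degree $T$ in $p$, and*

$$\psi=\frac{E\,[D\,g(c)]}{E\,[D]}. \tag{5}$$

*Hence caseload $T$ identifies the plan. Among populations with at most $m$ strategies, so does caseload $\min(T,2m-1)$.*

We first illustrate the formula on the example of Section 1, where it reads

$$\psi=\frac{E\,[\,p_{\emptyset,0}\,p_{0,y}\,w_1+p_{\emptyset,1}\,w_0\,p_{1,y}\,]}{E\,[\,w_\emptyset w_0w_1\,]}.$$

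Consider triples of patients of one physician in which the first received $x_1$ and the other two completed the plan, with $Z=0$ and $Z=1$ respectively. From each triple, report the outcome of whichever of the last two patients has the same $Z$ as the first. The reported outcomes have exactly the distribution that the plan would produce.

In general the $T$ cases form a trajectory tree like those of [Kearns et al. 2000]. The identity behind (5) is a moment restriction free of incidental parameters, in the sense of [Bonhomme 2012].

**Proof of Theorem 1:** In each term of (3), a non-branching history contributes the factor 1, and a branching history occurs at most once. Multiplication by $D$ thus clears all denominators and leaves a polynomial of degree $T$. Every strategy satisfies $D\,g(c)=\psi D$ and $D>0$. Averaging gives (5).

For the last claim we use the standard interpolation argument for mixtures. Suppose that two populations have at most $m$ strategies each and different values of $\psi$. By (3) they share no vector $p$. Among their at most $2m$ distinct vectors, choose one. Some product of at most $2m-1$ affine functions is nonzero there and vanishes at all the others. Its average is zero in one population and nonzero in the other. □

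## 4 NECESSARY CASELOADS

Theorem 1 uses only the G-formula, and it ignores everything recorded after a case departs from the plan. One might expect other uses of the data to do better. In the following diagram they do not.

The diagram $G_n$ has binary controls $X_1,\dots,X_n$, a binary outcome $Y$, covariates $Z_2,\dots,Z_n$ with any numbers $d_2,\dots,d_n\ge1$ of values, and hidden variables $U_1,U_2$. Its arrows are:

- $U_1\to X_1$ and $U_2\to Y$;
- $U_1\to Z_k\leftarrow U_2$ for every $k\ge2$;
- $X_j\to X_k$ and $X_j\to Z_k$ for $j<k$, and $X_j\to Y$ for every $j$;
- $Z_j\to X_k$ for $j\le k$.

The sequence $\emptyset,Z_2,\dots,Z_n$ is admissible. In the test for $X_1$, every path to $Y$ begins $X_1\leftarrow U_1\to Z_k$. The node $Z_k$ has lost all its children, so it is a blocking collider. In the test for a later control, all the parents of that control are conditioned on.

Models of $G_2$ are also models of the AIDS diagram. It is immaterial whether $X_1$ reaches $Y$ directly or through $U_2$, since $U_2$ can carry a copy of $X_1$.

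Take the plan $x=(1,\dots,1)$ and the goal $y=1$. For $0<\psi<1$, define the environment $M_\psi$ as follows.

- $U_2$ is a bit that equals 1 with probability $\psi$.
- $U_1=(\zeta^0,\zeta^1)$ is a pair of independent strings, each uniform over the $d=d_2\cdots d_n$ values of $(Z_2,\dots,Z_n)$.
- If $X_1=\dots=X_{k-1}=1$, then $Z_k$ is the corresponding entry of $\zeta^{U_2}$. Otherwise it is drawn uniformly.
- If all controls equal 1, then $Y=U_2$. Otherwise $Y$ is a fair coin.

The plan succeeds in $M_\psi$ with probability $\psi$.

Let $c$ be a family of positive distributions, generating $q$. Choose a number $b_\nu\in(0,1)$ for each history. The strategy $\pi(c,b)$ sets $X_1=1$ with probability

$$a(\zeta^0,\zeta^1)=b_\emptyset\,d^2\,q(\zeta^0|Y=0)\,q(\zeta^1|Y=1). \tag{6}$$

At a later history $\nu$ it takes action 1 with probability $b_\nu$ if the plan has been followed so far, and with probability $1/2$ otherwise.

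The next lemma says that, apart from the scale factors $b$, Eq. (3) is the only restriction that $M_\psi$ places on a planner's records. All lemmas are proved in the Appendix.

**Lemma 1** *Suppose that $g(c)=\psi$ and that (6) is everywhere less than 1. Then in $M_\psi$ the strategy $\pi=\pi(c,b)$ has $P_\pi>0$ and*

$$p_{\nu,s}=q(\nu)\,c_\nu(s)\prod_{\nu'\preceq\nu}b_{\nu'}, \tag{7}$$

*where $\nu'$ ranges over the prefixes of $\nu$, including $\emptyset$ and $\nu$. Moreover, $P_\pi$ is an affine function of $p$, and this function does not depend on $\psi$.*

**Theorem 2** *Let $1\le r<T$, and let $\psi_1,\dots,\psi_l$ be any numbers in $(0,1)$. There are $l$ populations on $G_n$, all with the same $P^{(r)}$, in which the plan succeeds with probabilities $\psi_1,\dots,\psi_l$ respectively.*

**Proof:** We assume the contrary and proceed in three steps.

1. *Separation.* Let $\Phi(p)$ list the monomials in $p$ of degrees 1 through $r$. Let $C_i$ be the convex hull of the vectors $\Phi(p)$ that Lemma 1 provides in $M_{\psi_i}$. A point common to all $C_i$ would give the required populations. So the bounded convex set $C_1\times\dots\times C_l$ misses the diagonal subspace.

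   A separating hyperplane gives linear functionals $\ell_i$, not all zero, with $\sum_i\ell_i=0$ and $\sum_i\inf_{C_i}\ell_i\ge0$. Choose constants $\alpha_i\le\inf_{C_i}\ell_i$ that sum to zero, and put $F_i=\ell_i\circ\Phi-\alpha_i$. These polynomials have degree at most $r$, are not all zero, and sum to zero. Each $F_i$ is nonnegative on the vectors (7) available in $M_{\psi_i}$.

2. *Isolating one component.* Write $F_i=\sum_eF_{i,e}$, where $F_{i,e}$ is homogeneous of degree $e_\nu$ in the block $p_\nu=(p_{\nu,s})_s$ for each $\nu$. Choose positive numbers $\theta_\nu$ that are linearly independent over the rationals. The sums $\Theta_\nu=\sum_{\nu'\preceq\nu}\theta_{\nu'}$ are then linearly independent as well. Set $b_\nu=\tau^{\theta_\nu}$, which Lemma 1 permits for small $\tau>0$. By (7),

   $$F_i(p)=\sum_e\tau^{\langle e,\Theta\rangle}\Big(\prod_\nu q(\nu)^{e_\nu}\Big)F_{i,e}(c),$$

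   and the exponents are distinct. Among the $e$ for which some $F_{i,e}$ is nonzero, fix the one with the smallest exponent. Dividing by that power of $\tau$ and letting $\tau\to0$ gives

   $$F_{i,e}(c)\ge0\quad\text{for all positive }c\text{ with }g(c)=\psi_i. \tag{8}$$

   We also have $\sum_iF_{i,e}=0$.

3. *The missing history.* Since $\sum_\nu e_\nu\le r<T$, some branching history $\nu$ has $e_\nu=0$. None of the $F_{i,e}$ involves $c_\nu$.

   Take two symbols $s,s'$ that can follow $\nu$. Choose the other distributions to be deterministic, so that $\nu$ is reached surely, $s$ leads to $Y=1$, and $s'$ leads to $Y=0$. As $c_\nu$ moves from $s'$ to $s$, $g$ moves from 0 to 1. By continuity, there is a nonempty open set $O$ of positive families $(c_{\nu'})_{\nu'\ne\nu}$, each of which can be completed by a positive $c_\nu$ to give $g$ any of the values $\psi_1,\dots,\psi_l$.

   By (8), every $F_{i,e}$ is nonnegative on $O$. Their sum is zero, so each vanishes on $O$. By homogeneity in each block, each vanishes on an open set of unnormalized vectors, and so is the zero polynomial. This contradicts the choice of $e$. □

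Below the threshold, then, no estimator has worst-case expected absolute error less than $1/2$, whatever the number of planners. The proof places no limit on the number of strategies or on how rarely they follow the plan. If we ask only that identification fail, both can be controlled.

**Theorem 3** *Let $1\le r<\min(T,2m-1)$ and $\eta>0$. There are two populations on $G_n$ with the same $P^{(r)}$ and different values of $\psi$. Each has at most $m$ strategies, and all action probabilities are within $\eta$ of $1/2$.*

**Proof:** As in the lower bound for mixtures [Vandermeulen & Scott 2019], we place the components on a line and assign them alternately to the two populations. Here we must also find a line on which $g$ alternates between exactly two values.

For each branching $\nu$, let $v_\nu$ be the difference of the unit vectors at two symbols $s,s'$. Let $g_\nu$ be the derivative of $g$ as $c_\nu$ moves in the direction $v_\nu$. By step 3 above, $g_\nu$ is not identically zero. We can therefore choose $c^0$ arbitrarily close to uniform with all $g_\nu(c^0)\ne0$.

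Let $p^0$ be the vector (7) for $c^0$ and $b\equiv1/2$. For uniform $c$ and this $b$, (6) equals $1/2$. Also, (7) has the continuous inverse

$$c_\nu=p_\nu/w_\nu,\qquad b_\emptyset=w_\emptyset,\qquad b_{\nu s}=w_{\nu s}/p_{\nu,s}.$$

So $c^0$ can be chosen such that every $p$ in a neighborhood $\mathcal N$ of $p^0$ is produced in $M_{g(c)}$ by a strategy whose action probabilities are within $\eta$ of $1/2$.

Choose distinct positive numbers $\kappa_\nu$, and for branching $\nu$ set

$$p_\nu(t,\theta)=(1+\kappa_\nu t)\,p^0_\nu+\theta_\nu w^0_\nu v_\nu,\qquad\text{so that}\qquad c_\nu(t,\theta)=c^0_\nu+\frac{\theta_\nu v_\nu}{1+\kappa_\nu t}.$$

Leave the other blocks unchanged. Fix equally spaced points $0=t_0<\dots<t_T$ with all $p(t_i,0)\in\mathcal N$. The map

$$(\theta,u)\mapsto\big(g(c(t_i,\theta))-u\big)_{i=0}^{T}$$

has $T+1$ arguments and vanishes at $(0,g(c^0))$. Its Jacobian there has the columns $\big(g_\nu(c^0)/(1+\kappa_\nu t_i)\big)_i$ and $(-1)_i$.

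This matrix is nonsingular. A nontrivial combination of 1 and the functions $1/(1+\kappa_\nu t)$ has a nonzero numerator of degree at most $T$, and so cannot vanish at $T+1$ points. By the inverse function theorem, for small $\beta>0$ there are $\theta$ and $u$ such that

$$p(t_i,\theta)\in\mathcal N,\qquad g(c(t_i,\theta))=u+(-1)^i\beta\qquad(0\le i\le T).$$

Give weight $2^{-r}\binom{r+1}{i}$ to the point $t_i$, for $0\le i\le r+1$. The even indices form a population in $M_{u+\beta}$, and the odd indices form one in $M_{u-\beta}$. Each has at most $m$ strategies, because $r+2\le2m$.

By Lemma 1, the entries of $P_\pi^{\otimes r}$ are polynomials of degree at most $r$ in $t$. Their differences of order $r+1$ vanish, so the two populations have the same $P^{(r)}$. □

**Corollary 1** *The least caseload that identifies the plan in $G_n$ is exactly $T$. With at most $m$ strategies it is exactly $\min(T,2m-1)$. No control problem with an admissible sequence of the same domain sizes requires more.*

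## 5 APPROXIMATE EVALUATION

The two effects in Theorem 3 may be very close. This raises the question of whether small caseloads give good approximations when planners avoid extreme probabilities.

**Definition 2** *For $0<\delta<1/2$, a population is **$\delta$-regular** if each of its strategies takes each planned action with probability in $[\delta,1-\delta]$, for all values of that control's parents. Let $r^*(n,\delta,\varepsilon)$ be the least $r\ge1$ with the following property: in every problem with $n$ controls, finite domains and an admissible sequence, any two $\delta$-regular populations with the same $P^{(r)}$ satisfy $|\psi-\psi'|\le\varepsilon$.*

**Theorem 4** *Put $\lambda=(1-\delta)/\delta$ and $\gamma=(\sqrt\lambda-1)/(\sqrt\lambda+1)$. For $n\ge2$ and $0<\varepsilon<1$,*

$$\tfrac12\,(1-\lambda^{-1})\,\lambda^{(n-1)/2}\ln\frac\gamma\varepsilon\ \le\ r^*(n,\delta,\varepsilon)\ \le\ A_\delta\,\lambda^{n/2}\ln\frac2\varepsilon ,$$

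*where $A_\delta$ depends only on $\delta$. For fixed $\delta$ and $\varepsilon\le\gamma^2$, both sides are of order $\lambda^{n/2}\ln(1/\varepsilon)$.*

The proof rests on two lemmas. Write

$$L_s(\Lambda)=\cosh\big(2s\,\operatorname{artanh}\Lambda^{-1/2}\big).$$

The first lemma is the classical extremal property of Chebyshev polynomials. For its use in moment matching, see [Wu & Yang 2019].

**Lemma 2** *Let $I=[a,\Lambda a]$ with $a>0$ and $\Lambda>1$, and let $s\ge1$.*

*(i) Some polynomial $R$ of degree $s$ has $R(0)=1$ and $|R|\le1/L_s(\Lambda)\le2e^{-2s/\sqrt\Lambda}$ on $I$.*

*(ii) There are points $t_0,\dots,t_s\in I$ and real weights $\ell_i$ with $\sum_i|\ell_i|=L_s(\Lambda)$ such that $\sum_i\ell_if(t_i)=f(0)$ for all polynomials $f$ of degree at most $s$.*

Moment matching is usually done independently across strata, which would make $g$ only approximately constant across planners. A population needs it to be exactly constant, and the second lemma provides this.

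**Lemma 3** *Let $I$ be as above. Let $r,K,M$ be positive integers with $K\equiv M\pmod 2$ and $K\ge ML_r(\Lambda)+2r^2$. There are two finitely supported random arrays $(\rho_z,\sigma_z)_{z=1}^K$, with $\rho_z\in I$ and $\sigma_z=\pm1$, such that:*

*(i) $\sum_z\sigma_z$ always equals $M$ in the first array and $-M$ in the second;*

*(ii) the vector $(\rho_z,\rho_z\sigma_z)_{z=1}^K$ has the same joint moments of degree at most $r$ in both.*

**Proof of Theorem 4:**

*Upper bound.* Consider the first of two $\delta$-regular populations, and a history $\nu$ at stage $k$. Compute $w_\nu$ by summing the factorization over the non-descendants of $X_k$. Each term contains exactly $k$ strategy factors, each in $[\delta,1-\delta]$, and its other factors belong to the environment. Hence $w_\nu$ lies in an interval $[a_\nu,\lambda^ka_\nu]$, with $a_\nu>0$, that is common to all strategies of this population.

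Set

$$\eta_k=2^{k-n-2}\sqrt\varepsilon,\qquad s_k=\big\lceil\tfrac12\lambda^{k/2}\ln(2/\eta_k)\big\rceil.$$

Lemma 2 gives a polynomial $R_\nu$ of degree $s_k$ with $R_\nu(0)=1$ and $|R_\nu|\le\eta_k$ on that interval. For $z=(z_2,\dots,z_n)$ with prefixes $\nu_k$, define

$$\Psi_z=\prod_{k=1}^n\big(1-R_{\nu_k}(w_{\nu_k})\big),\qquad F=\sum_zq(z,y)\,\big[1-(1-\Psi_z)^2\big].$$

The bracket equals $\Psi_z(2-\Psi_z)$, which is divisible by $\prod_kw_{\nu_k}$. By (3), $F$ is therefore a polynomial in $p$ of degree at most $2\sum_ks_k$.

The bracket never exceeds 1, so $F\le g(c)$ for every strategy of either population. In the first population,

$$|1-\Psi_z|\le e^{\sum_k\eta_k}-1\le e^{\sqrt\varepsilon/2}-1\le\sqrt\varepsilon,$$

so there $F\ge(1-\varepsilon)\psi$. If the two populations agree at caseload $2\sum_ks_k$, they give $F$ the same average, and hence $\psi'\ge(1-\varepsilon)\psi$. Exchanging their roles gives $|\psi-\psi'|\le\varepsilon$. Finally, since $\lambda>1$,

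$$2\sum_ks_k\le2n+\lambda^{n/2}\sum_{j\ge0}\lambda^{-j/2}\Big[(j+3)\ln2+\tfrac12\ln\tfrac1\varepsilon\Big]\le A_\delta\,\lambda^{n/2}\ln\frac2\varepsilon .$$

*Lower bound.* We give the construction in a form that will also serve in Section 6.1. Fix $1\le h\le n-1$. In $G_n$, call $z=(z_2,\dots,z_{h+1})$ the stratum of a case, and let $K=d_2\cdots d_{h+1}$. Apply Lemma 3 with

$$I=[\delta^{n-h},(1-\delta)^{n-h}],\qquad\Lambda=\lambda^{n-h}.$$

Each realization of either array defines a strategy $\pi(c,b)$ as follows.

1. Under $q$, let the covariates be uniform, and let $Y=1$ with probability $\mu_z=(1+\gamma\sigma_z)/2$ in stratum $z$. Then $g(c)$ equals $\psi=\frac12+\frac{\gamma M}{2K}$ throughout the first array and $1-\psi$ throughout the second.

2. Put $b_\emptyset=4\delta\psi(1-\psi)/(1-\gamma)^2$ for both arrays. Then (6) becomes $4\delta(1-\mu_z)\mu_{z'}/(1-\gamma)^2$, where $z,z'$ are the strata of $\zeta^0,\zeta^1$. This lies in $[\delta,\delta\lambda]=[\delta,1-\delta]$, and so does its average $b_\emptyset$.

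3. At stages $2,\dots,h$, put $b_\nu=1/2$.

4. For $\rho\in I$, choose $\alpha\in[0,1]$ so that $f_j(\rho)=\alpha(1-\delta)^j+(1-\alpha)\delta^j$ satisfies $f_{n-h}(\rho)=\rho$. Each $f_j$ is affine in $\rho$, and $f_0=1$. At stage $h+j$ in stratum $z$, for $1\le j\le n-h$, put $b_\nu=f_j(\rho_z)/f_{j-1}(\rho_z)$. This ratio lies in $[\delta,1-\delta]$.

We obtain $\delta$-regular populations in $M_\psi$ and $M_{1-\psi}$. The products in (7) telescope. Each $p_{\nu,s}$ is a constant times one of $1$, $f_j(\rho_z)$ or $\rho_z(1\pm\gamma\sigma_z)$, with the same constant in both populations.

Thus $P_\pi$ is the same affine function of $(\rho_z,\rho_z\sigma_z)_z$ in both. By Lemma 3 the two populations have the same $P^{(r)}$, while their effects are

$$\frac12\pm\frac{\gamma M}{2K}. \tag{9}$$

Now take $h=1$ and $r=r^*$. Let $M\to\infty$, with $K=d_2$ as small as Lemma 3 allows. This gives $\gamma/L_r(\lambda^{n-1})\le\varepsilon$. With $u=\lambda^{-(n-1)/2}$,

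$$\ln\frac\gamma\varepsilon\le\ln L_r(\lambda^{n-1})\le2r\operatorname{artanh}u\le\frac{2ru}{1-u^2}\le\frac{2ru}{1-\lambda^{-1}},$$

which is the stated bound. □

## 6 GENERALIZATIONS

### 6.1 BINARY COVARIATES WITH REGULAR PLANNERS

The lower bound of Theorem 4 uses a covariate with many values. An exponential bound also holds when binary observations, moderate action probabilities and a constant error are all required together.

**Theorem 5** *Let $n\ge5$ and $r=2^{\lfloor(n-5)/3\rfloor}$, and let all observed variables of $G_n$ be binary. There are two $\frac15$-regular populations with the same $P^{(r)}$ in which the plan succeeds with probabilities $7/12$ and $5/12$.*

**Proof:** Here $\lambda=4$ and $\gamma=1/3$. Write $r=2^j$, and use the preceding construction with

$$h=2j+4,\qquad K=2^h=16r^2,\qquad M=8r^2.$$

Since $n-h\ge j+1$, we have $\Lambda^{-1/2}\le1/(2r)$. The function $\operatorname{artanh}(u)/u$ is increasing on $(0,1)$, so

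$$L_r(\Lambda)\le\cosh\big(2\operatorname{artanh}\tfrac12\big)=\tfrac53.$$

Hence $ML_r(\Lambda)+2r^2\le\frac{46}3r^2<K$, and Lemma 3 applies. Eq. (9) gives $\frac12\pm\frac1{12}$. □

### 6.2 DIAGRAMS IN WHICH POOLING IS SAFE

Add to $G$ a hidden root $H$ that points to every control and stands for the planner's strategy. A population is a single model of the enlarged diagram, with observed distribution $P^{(1)}$. If the enlarged diagram has an admissible sequence, caseload one therefore suffices.

This is the case whenever no control of $G$ has a hidden parent. Let $Z_k$ consist of the covariate parents of $X_k$ that were not listed earlier. In the test for $X_k$, a path to $Y$ either meets a conditioned parent at once or passes through $H$ to an earlier control. In the latter case it is blocked at that control or at one of its conditioned parents. The underlying principle is that of [Kuhn 1953]: under perfect recall, a mixture of strategies behaves like a single strategy.

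In $G_n$ with binary covariates, the single arrow $U_1\to X_1$ thus raises the necessary caseload from 1 to $2^n-1$. The Pearl–Robins criterion holds with or without this arrow, and gives the same formula in both cases.

Two questions are not settled here. Our thresholds are exact for $G_n$ and in the worst case, but other diagrams may have smaller ones. Also, the events used in (5) can be rare, and we have not bounded the number of planners needed to estimate that ratio.

## APPENDIX

### Proof of Lemma 1

Since $g(c)=\psi$, we have $P(U_2=u)=q(Y=u)$ for $u=0,1$. Each value of $U_1$ has probability $d^{-2}$. Summing (6) over the unused string $\zeta^{1-u}$ gives

$$P_\pi(X_1=1,\ \zeta^{U_2}=z,\ U_2=u)=q(Y=u)\,b_\emptyset\,q(z|Y=u)=b_\emptyset\,q(z,u).$$

While the plan is followed, the covariates and the outcome spell out $(\zeta^{U_2},U_2)$. Following it at a later history $\nu'$ contributes the factor $b_{\nu'}$. This proves (7).

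A record that follows the whole plan has probability $p_{\nu,s}>0$, with $\nu$ at stage $n$. A first departure at stage 1 has probability $1-w_\emptyset>0$. A first departure at a later history $\nu s$ has probability

$$p_{\nu,s}-w_{\nu s}=(1-b_{\nu s})\,p_{\nu,s}>0.$$

After a departure, all remaining observations are independent and uniform. So each entry of $P_\pi$ is one of these affine expressions times a positive constant that depends only on the domain sizes. □

### Proof of Lemma 2

Let $C(t)$ be the Chebyshev polynomial of degree $s$, evaluated at $(\Lambda+1-2t/a)/(\Lambda-1)$. Then $|C|\le1$ on $I$, and $C(t_i)=(-1)^i$ at points $a=t_0<\dots<t_s=\Lambda a$. Also,

$$C(0)=\cosh\Big(s\operatorname{arccosh}\frac{\Lambda+1}{\Lambda-1}\Big)=L_s(\Lambda)\ge\tfrac12e^{2s/\sqrt\Lambda}.$$

Taking $R=C/C(0)$ proves (i).

The Lagrange weights $\ell_i=\prod_{j\ne i}t_j/(t_j-t_i)$ reproduce $f(0)$ and have signs $(-1)^i$. Applying them to $C$ gives $\sum_i|\ell_i|=C(0)$, which proves (ii). □

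### Proof of Lemma 3

*Rounding.* We use a known property of dithered quantization [Gray & Stockham 1993]. For $u\ge0$, let $N=\lfloor u+\xi_1+\dots+\xi_r\rfloor$, where the $\xi_i$ are independent and uniform on $[0,1]$. Then $0\le N\le u+r$, and the first $r$ moments of $N-u$ do not depend on $u$.

To verify this, let $B$ be the density of a sum of $r+1$ such uniform variables. Then $P(N=k)=B(k+1-u)$. The $j$th moment of $N+1-u$ is therefore the periodization of $t^jB(t)$, evaluated at $-u$. The Fourier transform of $B$ has zeros of order $r+1$ at all nonzero multiples of $2\pi$. For $j\le r$, this continuous periodization thus has no nonconstant Fourier terms, and it is constant.

*The arrays.* Take $t_i,\ell_i$ from Lemma 2 with $s=r$, and write $L=L_r(\Lambda)$. We have $\sum_i\ell_i=1$, and $\sum_i\ell_it_i^j=0$ for $1\le j\le r$. For the first array, define target counts

$$u_{i,\sigma}=M\max(\sigma\ell_i,0)+\tfrac12(K-ML)\,\mathbf 1[i=0],\qquad\sigma=\pm1.$$

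Their totals $\sum_iu_{i,\sigma}=(K+\sigma M)/2$ are integers. For the second array, exchange the two signs.

For $i\ge1$, round each $u_{i,\sigma}$ independently as above, obtaining $N_{i,\sigma}$. Choose $N_{0,\sigma}$ to preserve the total for sign $\sigma$. It is an integer, and $N_{0,\sigma}\ge u_{0,\sigma}-r^2\ge0$. List $N_{i,\sigma}$ copies of $(t_i,\sigma)$, and permute the $K$ entries uniformly at random. Property (i) follows from the totals.

*The moments.* We symmetrize, as in [Minsky & Papert 1969]. Take a monomial of degree at most $r$ in $(\rho_z,\rho_z\sigma_z)_z$. Its average over permutations is a normalized sum over distinct indices. By inclusion–exclusion over coincidences among the indices, this average is a fixed polynomial of degree at most $r$ in the power sums

$$S_{j,e}=\sum_{i,\sigma}N_{i,\sigma}\,t_i^j\sigma^e,\qquad1\le j\le r,\quad e\in\{0,1\}.$$

Split each count $N_{i,\sigma}$ into its target and its rounding error. The targets contribute equally to $S_{j,0}$ in the two arrays. They contribute $\pm M\sum_i\ell_it_i^j=0$ to $S_{j,1}$.

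The errors with $i\ge1$ are independent, and their first $r$ moments are the same in both arrays. The errors with $i=0$ are the same linear functions of these. The vector $(S_{j,e})$ therefore has the same joint moments through degree $r$ in both arrays, which proves (ii). □
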